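\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\FoI}{\textit{FoI}}
\newcommand{\FoE}{\textit{FoE}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}
\newcommand{\XX}{\mathbb X}
\newcommand{\one}{\mathbf 1}
\newcommand{\Prob}{\mathbf P}
\newcommand{\Expect}{\mathbf E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Av}{Av}

\begin{document}

\title{Self-Financing Universal Learning\\ with Contextual Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
This paper studies the context processes on which a bandit learner can compete with every measurable policy while the rewards change over time. Blanchard, Hanneke and Jaillet characterized these processes for rewards that react to the learner, and left memoryless and oblivious rewards open. They also proved that no single learner succeeds on all learnable processes. We construct a master algorithm which hands control to per-context learners on scales of doubling length and pays for their exploration out of their earlier gains. With it we show that the reward models do not coincide: strictly more processes are learnable with memoryless than with oblivious rewards. We also show that this difference, and the impossibility result, disappear once a set of horizons of logarithmic density zero is ignored. Under that criterion we characterize the learnable processes exactly. They are the same for stationary, memoryless and oblivious rewards, and our algorithm learns all of them.

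\medskip
{\bf Keywords.} Contextual bandits, universal consistency, non-stationary rewards, optimistically universal learning, expert advice.
\end{abstract}

\section{Introduction}

A contextual bandit learner is universally consistent if its regret against every measurable policy is sublinear, whatever the rewards. Whether such a learner exists depends on the process that generates the contexts. Following Hanneke \cite{Han}, one asks which processes are learnable, and whether a single \emph{optimistically universal} learner handles them all. For finitely many actions and stationary rewards, both questions were answered in \cite{BHJ1}: the learnable class is Hanneke's class $\cC_2$, and one learner suffices.

Non-stationary rewards behave differently. They may depend on time and the current context (\emph{memoryless}), on all past contexts (\emph{oblivious}), or also on past actions (\emph{online}). On spaces that carry a non-atomic probability measure, \cite{BHJ2} shows that the learnable classes satisfy
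\[
\cC_1\subsetneq\cC_{\rm online}\subseteq\cC_{\rm oblivious}\subseteq\cC_{\rm memoryless}\subsetneq\cC_2 ,
\]
and that none of the three models has an optimistically universal learner. On all of $\cC_2$, the average regret can only be brought below a tolerance fixed in advance. That paper determines $\cC_{\rm online}$ and poses the other two classes as an open question. In particular, it leaves open whether the three classes are equal.

The obstacle is a conflict between two strategies. One can \emph{generalize}, by competing with a countable dense set of policies. Or one can \emph{personalize}, by giving each frequent context its own bandit algorithm. Personalizing costs something at first and pays off later, if at all. Poland and Hutter \cite{PH}, building on \cite{FM}, met a similar difficulty in reactive games. Their master algorithm lets countably many experts enter one by one, explores at a vanishing rate, and hands over control for longer and longer periods, so that a strategy has time to show its worth. We use this design. In our problem, however, a trial may have to last as long as the entire past, so a single failed trial causes linear regret. We therefore hand over only a random fraction of the contexts, and let earlier gains determine that fraction. Spending an accumulated surplus on exploration is familiar from conservative bandits \cite{WSLS}; see also \cite{EKMW}. We obtain two main results.

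\begin{enumerate}
\item \emph{The three classes are not equal:} $\cC_{\rm oblivious}\subsetneq\cC_{\rm memoryless}$. Moreover, replacing some contexts by a constant can take a process out of $\cC_{\rm memoryless}$. Hence no condition that only limits the visits to small sets can characterize this class (Corollary~\ref{cor:sep}).
\item \emph{Optimistically universal learning is possible at almost all scales.} If horizons of logarithmic density zero are ignored, then stationary, memoryless and oblivious rewards have the same learnable class. We characterize this class, which contains $\cC_2$, and one algorithm learns all of it (Theorem~\ref{th:char}). Online rewards are strictly harder.
\end{enumerate}
We do not obtain a characterization of $\cC_{\rm memoryless}$ when all horizons count.

Section~\ref{sec:alg} specifies the setting and the algorithm, and Section~\ref{sec:analysis} analyzes the algorithm on a fixed sequence. Section~\ref{sec:char} contains the characterization and Section~\ref{sec:sep} the separations. Section~\ref{sec:disc} closes with a discussion.

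\section{The investing master algorithm}\label{sec:alg}

\noindent\textbf{Setup.}
Let $\cX$ be a separable metrizable space with its Borel sets, and let there be $K\ge2$ actions. The contexts form a stochastic process $\XX=(X_t)_{t\ge1}$ which the learner does not influence. In round $t$ the learner sees $X_t$, picks an action $a_t$, possibly at random, and observes only the coordinate $r_t(a_t)$ of a reward vector $r_t\in[0,1]^K$.

In the first three reward models, the vectors $r_t$ are conditionally independent given $\XX$, and independent of the learner's coins. The law of $r_t$ depends on $X_t$ (stationary), on $(t,X_t)$ (memoryless), or on $(X_1,\dots,X_t)$ (oblivious). Online rewards may depend on earlier actions and rewards as well.

The \emph{scale} $u\ge0$ is the set of rounds $I_u=\{2^u,\dots,2^{u+1}-1\}$. For a policy $\pi:\cX\to\{1,\dots,K\}$ put
\[
R_T(\pi)=\sum_{t\le T}\big(r_t(\pi(X_t))-r_t(a_t)\big),\qquad
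e_u(\pi)=2^{-u}\max_{T\in I_u}R_T(\pi)^+ ,
\]
where $z^+=\max\{z,0\}$. Write $\Av z_u=\limsup_{U\to\infty}\frac1U\sum_{u=1}^Uz_u$.

The learner is \emph{consistent} if $e_u(\pi)\to0$ a.s.\ for each measurable $\pi$. This is the criterion $\limsup_TR_T(\pi)/T\le0$ of \cite{BHJ1,BHJ2}. The learner is \emph{consistent at almost all scales} if $\Av e_u(\pi)=0$ a.s.\ for each measurable $\pi$. In that case $R_T(\pi)^+/T\to0$ outside a random set of horizons of logarithmic density zero. A process belongs to $\cC_{\rm model}$ if some learner is consistent on it for all rewards of the model.

We recall two classes from \cite{Han}. A process is in $\cC_1$ if
\[
\Expect\Big[\limsup_{T\to\infty}\tfrac1T\#\{t\le T:X_t\in A_j\}\Big]\to0
\quad\text{for all Borel sets }A_j\downarrow\emptyset .
\]
It is in $\cC_2$ if, for every sequence of disjoint Borel sets, it a.s.\ visits only $o(T)$ of them up to time $T$.

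\medskip\noindent\textbf{Subroutines.}
Fix a countable algebra that generates the Borel sets. Let $\pi_1,\pi_2,\dots$ list the policies whose level sets lie in this algebra. By the approximation theorem for measures,
\begin{equation}\label{eq:dense}
\inf_i\mu\{\pi\ne\pi_i\}=0\quad\text{for every measurable $\pi$ and finite measure $\mu$.}
\end{equation}
We use two known algorithms, each on a fixed sequence of reward vectors.
\begin{itemize}
\item Exp3 \cite{ACFS} with a decreasing learning rate. For every $N$, its expected regret against any action after $N$ rounds is at most $\kappa\sqrt N$, where $\kappa=2\sqrt{K\ln K}$ \cite[Theorem~3.1]{BC}.
\item \FoE\ \cite{PH} with experts $\pi_i$ and prior weights $1/(i(i+1))$. For every $i$ and $N$, with probability at least $1-N^{-2}$, its regret against $\pi_i$ after $N$ rounds is $O\big(i^{22}+\ln(i+1)N^{7/8}\sqrt{\ln N}\big)$ \cite[Corollary~8(ii)]{PH}.
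\end{itemize}

\noindent\textbf{Classes and entering times.}
As in \cite{BHJ1}, we sort the rounds by the number of repetitions of their context. For $t\in I_u$ let $c_t=\#\{s\in I_u:s\le t,\ X_s=X_t\}$. For $p\ge0$ put
\[
m_p=8^{p^2},\qquad\tau_p=m_{p+1},\qquad\rho_p=\kappa\,2^{-p^2}.
\]
Round $t$ has \emph{class} $p$ if $m_p\le c_t<m_{p+1}$. Class $p$ and its rounds are \emph{active} at scale $u$ if $u\ge\tau_p$. If $P$ classes are active, put $M_u=m_P$, so that the inactive rounds are those with $c_t\ge M_u$. We have $M_u\to\infty$. For $u\ge1$ and active $p$,
\begin{equation}\label{eq:sizes}
2^P\le M_u\le u,\qquad P\le\ln u,\qquad 4/u\le\rho_p .
\end{equation}

\noindent\textbf{Periods and cells.}
For an active class $p$, cut $I_u$ into $2^p$ \emph{periods} of length $\ell=2^{u-p}$. The class-$p$ rounds of one period that share a context form a \emph{cell}. A period has at most $2^u/m_p$ such cells, since each of their contexts occurs at least $m_p$ times in $I_u$. The inactive rounds of $I_u$ that share a context and the value $\lfloor c_t/M_u\rfloor$ also form a cell. There are at most $2^u/M_u$ inactive cells. For $u\ge1$, every cell has at most $u$ rounds.

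\begin{figure}[t]
\centering
\fbox{\begin{minipage}{0.93\textwidth}
For $u=0,1,2,\dots$\\
\hspace*{1em}if $u=\tau_p$ for some $p$, set $w_{p,u}=1/u$\\
\hspace*{1em}for each active class $p$, set $\theta=\theta_{p,u}=\min\{1,w_{p,u}\}$\\
\hspace*{1em}For $t\in I_u$\\
\hspace*{2em}if $t$ opens an inactive cell, make the cell \emph{private}\\
\hspace*{2em}if $t$ opens an active cell, independently make the cell\\
\hspace*{4em}a \emph{probe} with probability $1/u$,\\
\hspace*{4em}\emph{private} with probability $(1-1/u)\,\theta$,\\
\hspace*{4em}\emph{shared} with probability $(1-1/u)(1-\theta)$\\
\hspace*{2em}in a probe, play a uniformly random action\\
\hspace*{2em}in a private cell, play the cell's own copy of Exp3\\
\hspace*{2em}in a shared cell, play the copy of \FoE\ of this class and period\\
\hspace*{1em}for each active class $p$, compute $w_{p,u+1}$ by (\ref{eq:update})
\end{minipage}}
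\caption{The algorithm ``Follow or Invest'' (\FoI). Each copy of a subroutine starts afresh, uses independent coins, and sees only the rounds that it plays.}
\label{fig:foi}
\end{figure}

\medskip\noindent\textbf{Investment.}
The algorithm \FoI\ is given in Fig.~\ref{fig:foi}. Each active class has a \emph{budget} $w_{p,u}$, which determines the fraction of its cells that are personalized. As in \cite{BHJ1}, the two strategies are compared on random samples. For a period $J$ of class $p$, with sums over the class-$p$ rounds of $J$, put
\[
\hat H_J=\frac{\sum_{t\text{ private}}r_t(a_t)}{(1-1/u)\,\theta_{p,u}},\qquad
\hat V_J=\max_{i\le u}\ Ku\sum_{t\text{ probe}}r_t(a_t)\,\one\{a_t=\pi_i(X_t)\}.
\]
The estimated gain from personalizing and the next budget are
\begin{equation}\label{eq:update}
\begin{aligned}
d_{p,u}&=\min\Big\{1,\ 2^{-u}\sum\nolimits_J(\hat H_J-\hat V_J)^+\Big\},\\
w_{p,u+1}&=\max\Big\{\frac1{u+1},\ \frac{w_{p,u}+\theta_{p,u}\,d_{p,u}/\rho_p}{4}\Big\}.
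\end{aligned}
\end{equation}

\section{Analysis on a fixed sequence}\label{sec:analysis}

In this section the contexts and reward vectors are fixed, and only the learner is random. We drop the indices $p$ and $u$ where they are clear.

For a period $J$ of an active class $p$, let $J_T$ be the set of its class-$p$ rounds up to time $T$. Put
\[
S_{J,T}(\pi)=\sum_{t\in J_T}r_t(\pi(X_t)),\qquad V_{J,T}=\max_{i\le u}S_{J,T}(\pi_i).
\]
Let $H_{J,T}$ be the expected reward that would be collected in $J_T$ if all cells were private. These three quantities are deterministic. We omit $T$ when the period is complete. Every policy is constant on a cell, so the Exp3 bound and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:exp3}
S_{J,T}(\pi)-H_{J,T}\le\kappa\sqrt{\ell\,2^u/m_p}\le\rho_p\ell\qquad\text{for every }\pi .
\end{equation}
With $G$ for the reward of \FoI, the plan of the analysis is
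\[
G\ \gtrsim\ \theta H+(1-\theta)V\ \gtrsim\
\begin{cases}
V&\text{cumulatively, at all times,}\\
S(\pi)&\text{at most scales, if $p$ is large.}
\end{cases}
\]

Call a scale $u\ge1$ \emph{regular} if the following hold for all $T\in I_u$, all active classes, and all their periods $J$.
\begin{itemize}
\item[(R1)] The reward collected in $J_T$ is at least $\theta H_{J,T}+(1-\theta)V_{J,T}-4\ell/u$.
\item[(R2)] $|\hat H_J-H_J|\le\ell/u$ and $|\hat V_J-V_J|\le\ell/u$.
\item[(R3)] On the inactive rounds of $I_u$ up to time $T$, the regret against every policy is at most $(\kappa M_u^{-1/2}+1/u)\,2^u$.
\end{itemize}

\begin{lemma}\label{lem:regular}
$\big[G\gtrsim\theta H+(1-\theta)V\big]$
There is a summable sequence $\delta_u$, depending only on $K$, such that scale $u$ is regular with probability at least $1-\delta_u$.
\end{lemma}

\begin{proof}
It suffices to treat large $u$. Condition on the earlier scales, which fixes each $\theta\ge1/u$. Consider the following quantities:
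\begin{itemize}
\item the reward of the private rounds of $J_T$, with mean $(1-1/u)\theta H_{J,T}$;
\item for $i\le u$, the reward of $\pi_i$ on the shared rounds of $J_T$, with mean $(1-1/u)(1-\theta)S_{J,T}(\pi_i)$;
\item $\hat H_J$, with mean $H_J$, and the $i$th term in $\hat V_J$, with mean $S_J(\pi_i)$;
\item the reward of the inactive rounds of $I_u$ up to time $T$.
\end{itemize}
Each is a sum, over at most $2^u$ cells, of independent variables in $[0,Ku^2]$. By Hoeffding's inequality, it deviates from its mean by more than $2^u/u^2$ with probability at most $2\exp(-2^{u+1}/(K^2u^8))$. There are $O(u^22^u)$ such quantities, so the union bound is summable in $u$. By (\ref{eq:sizes}), $2^u/u^2\le\ell/u$. This gives (R2). It also gives (R3), because the expected regret on the inactive cells is at most $\kappa\sqrt{2^u\cdot2^u/M_u}$ against every policy.

Given the roles of the cells, each copy of \FoE\ faces a fixed sequence. We claim that its regret against each $\pi_i$, $i\le u$, never exceeds $2^u/u^2$. After $N\le2^u/u^2$ rounds this is trivial. For each larger $N\le2^u$, it follows from the \FoE\ bound with probability at least $1-N^{-2}$. There are at most $u$ copies, so the claim fails with probability $O(u^42^{-u})$.

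Adding the private and the shared rewards, we find that \FoI\ collects at least $(1-1/u)\big(\theta H_{J,T}+(1-\theta)V_{J,T}\big)-3\ell/u$ in $J_T$. Since $H_{J,T},V_{J,T}\le\ell$, (R1) follows. \qed
\end{proof}

By the Borel--Cantelli lemma, a.s.\ all but finitely many scales are regular. The next lemma says that a class risks only what it has earned before.

\begin{lemma}\label{lem:safe}
$\big[G\gtrsim V\big]$
Almost surely, for every $i$ there is a finite $C$ with the following property. For all $p$, all $u\ge1$ and all $T\in I_u$, the regret against $\pi_i$ on the active class-$p$ rounds in $\{1,\dots,T\}$ is at most $C2^u/u$.
\end{lemma}

\begin{proof}
Fix $p$ and put $W_u=2^{u+1}\rho\,w_u$. Let $u\ge\max\{i,\tau_p\}$ be regular. By (R1), the regret in $J_T$ is at most $\theta(V_{J,T}-H_{J,T})+4\ell/u$. By (\ref{eq:exp3}) and $\theta\le w_u$, the class-$p$ regret in any initial part of $I_u$ is therefore at most
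\begin{equation}\label{eq:partial}
W_u+4\cdot2^u/u .
\end{equation}
For a complete period, (\ref{eq:exp3}) and (R2) give
\[
V_J-H_J\le\rho\ell-(H_J-V_J)^+\le\rho\ell-(\hat H_J-\hat V_J)^++2\ell/u .
\]
So the class-$p$ regret in all of $I_u$ is at most $2^u\big(\theta(\rho-d_u)+6/u\big)$. On the other hand, (\ref{eq:update}) gives $W_{u+1}\le2^u(\rho w_u+\theta d_u+4\rho/u)$, and hence
\[
W_u-W_{u+1}\ge2^u\big(\theta(\rho-d_u)-4\kappa/u\big).
\]
The class-$p$ regret in all of $I_u$ is thus at most
\begin{equation}\label{eq:full}
W_u-W_{u+1}+(6+4\kappa)\,2^u/u .
\end{equation}

Choose $u_0\ge i$ such that all scales from $u_0$ on are regular, and let $u_1=\max\{u_0,\tau_p\}$. The rounds before scale $u_0$ contribute at most $2^{u_0}$. For $u\ge u_1$, sum (\ref{eq:full}) over the scales $u_1,\dots,u-1$ and add (\ref{eq:partial}). The sum telescopes to at most $W_{u_1}+O(2^u/u)$, with a constant that depends only on $K$. If $\tau_p\ge u_0$, then $W_{u_1}=2^{\tau_p+1}\rho/\tau_p\le2\kappa\,2^u/u$. For the finitely many other classes, $W_{u_1}$ is a constant. \qed
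\end{proof}

We now compare with an arbitrary policy $\pi$. Its \emph{advantage} over the listed policies, in class $p$ and scale $u$, is
\[
\alpha_{p,u}(\pi)=2^{-u}\sum\nolimits_J\big(S_J(\pi)-V_J\big)^+\ \in[0,1].
\]
The learner notices any advantage, and suffers from it only while the budget is below one.

\begin{lemma}\label{lem:adv}
$\big[G\gtrsim S(\pi)\text{ if }w\ge1\big]$
Let $u$ be regular and $p$ active. For every policy $\pi$,
\begin{itemize}
\item[(i)] $d_{p,u}\ge\alpha_{p,u}(\pi)-2\rho_p$, and
\item[(ii)] the regret against $\pi$ on the class-$p$ rounds of any initial part of $I_u$ is at most
$2^u\big(2\rho_p+2^{-p}+\one\{w_{p,u}<1\}\,\alpha_{p,u}(\pi)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
By (\ref{eq:exp3}), (R2) and (\ref{eq:sizes}), we have $\hat H_J-\hat V_J\ge S_J(\pi)-V_J-2\rho\ell$. Taking positive parts and summing over $J$ proves (i). By (R1) and (\ref{eq:exp3}), the regret in a complete period is at most
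\[
\theta\rho\ell+(1-\theta)\big(S_J(\pi)-V_J\big)^++4\ell/u .
\]
An incomplete period contributes at most $\ell=2^{u-p}$. Since $1-\theta\le\one\{w<1\}$ and $4/u\le\rho$, this proves (ii). \qed
\end{proof}

A gain that occurs while the budget is below one multiplies the budget by a large factor. This cannot happen often.

\begin{lemma}\label{lem:growth}
$\big[\text{missed gains are rare}\big]$
On every run, for all $p$ and all $b\ge\tau_p$,
\[
\sum_{u=\tau_p}^{b-1}\one\{w_{p,u}<1\}\,\ln\Big(1+\frac{d_{p,u}}{\rho_p}\Big)\le b\ln4 .
\]
\end{lemma}

\begin{proof}
Since $1/\rho_p\le\tau_p$, induction shows $w_u\le\tau_p$. If $w_u<1$, then $\theta_u=w_u$. Hence (\ref{eq:update}) gives
\[
\ln w_{u+1}\ge\ln w_u-\ln4+\one\{w_u<1\}\ln(1+d_u/\rho).
\]
As $w_{\tau_p}=1/\tau_p$, the sum in question is at most $(b-\tau_p)\ln4+2\ln\tau_p\le b\ln4$. \qed
\end{proof}

We can now put the lemmas together. For a set $A$, let
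\[
\nu_u(A)=2^{-u}\,\#\big(A\cap\{X_t:t\in I_u\}\big).
\]
Here each context is counted once, however often it is repeated.

\begin{theorem}\label{th:fixed}
{\upshape[\FoI\ on a fixed sequence]}
For every sequence of contexts and reward vectors, the following hold almost surely.
\begin{itemize}
\item[(i)] $e_u(\pi_i)\to0$ for every $i$.
\item[(ii)] $\Av e_u(\pi)=0$ for every policy $\pi$ with $\inf_i\Av\nu_u\{\pi\ne\pi_i\}=0$.
\end{itemize}
\end{theorem}

\begin{proof}
By (R3), the inactive rounds contribute $o(T)$ to the regret against any policy. Summing Lemma~\ref{lem:safe} over the at most $\ln u$ active classes proves (i).

For (ii), fix $q$ and $i$. A context has fewer than $m_q$ rounds of class below $q$ in any scale. On the active classes $p<q$, we bound the regret against $\pi$ by the regret against $\pi_i$, which is $o(T)$ by Lemma~\ref{lem:safe}, plus the number of rounds in which the two policies differ. On the active classes $p\ge q$ we use both parts of Lemma~\ref{lem:adv}. This yields $e_u(\pi)\le o(1)+\sum_{v\le u}2^{v-u}z_v$, where
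\[
z_v=m_q\,\nu_v\{\pi\ne\pi_i\}+\sum_{p\ge q:\ \tau_p\le v}\big(4\rho_p+2^{-p}+\one\{w_{p,v}<1\}\,d_{p,v}\big).
\]
By concavity, $\ln(1+d/\rho_p)\ge d\ln(1+1/\rho_p)$ for $d\in[0,1]$. So Lemma~\ref{lem:growth} gives
\[
\Av e_u(\pi)\le2\Av z_u\le2m_q\Av\nu_u\{\pi\ne\pi_i\}
+2\sum_{p\ge q}\Big(4\rho_p+2^{-p}+\frac{\ln4}{\ln(1+1/\rho_p)}\Big).
\]
The series converges, because $\ln(1+1/\rho_p)$ grows like $p^2$. Take the infimum over $i$, and then let $q\to\infty$. \qed
\end{proof}

\section{An optimistically universal learner at almost all scales}\label{sec:char}

Oblivious rewards do not depend on the learner's coins. Theorem~\ref{th:fixed} therefore applies after conditioning on the contexts and the reward vectors. It remains to identify the processes on which every measurable policy meets the hypothesis of its second part. The measure-theoretic steps below adapt the arguments for $\cC_2$ in \cite{Han,BHJ1}.

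\begin{theorem}\label{th:char}
For a process $\XX$, the following are equivalent.
\begin{itemize}
\item[(i)] For every sequence of disjoint Borel sets, the number $N_u$ of those visited during $I_u$ satisfies $\Av2^{-u}N_u=0$ a.s.
\item[(ii)] For all Borel sets $A_j\downarrow\emptyset$, we have $\lim_j\Av\nu_u(A_j)=0$ a.s.
\item[(iii)] \FoI\ is consistent at almost all scales for all oblivious rewards.
\item[(iv)] Some learner is consistent at almost all scales for all stationary rewards.
\end{itemize}
These conditions hold for every $\XX\in\cC_2$. If $\XX\in\cC_1$, then \FoI\ is consistent for all oblivious rewards, with no exceptional horizons.
\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii). Suppose that for some $\eps>0$ the event $E=\{\lim_j\Av\nu_u(A_j)>\eps\}$ has positive probability. Start with $j_1=1$ and $U_0=0$. For $l=1,2,\dots$ make the following three choices, each so that the stated property fails with probability at most $2^{-l}$.
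\begin{itemize}
\item Choose $U_l>U_{l-1}$ so that, if $E$ occurs, some $U\in(U_{l-1},U_l]$ satisfies $\frac1U\sum_{u=1}^U\nu_u(A_{j_l})>\eps$.
\item Choose $j_{l+1}>j_l$ so that no context up to scale $U_l$ lies in $A_{j_{l+1}}$.
\item Split $A_{j_l}\setminus A_{j_{l+1}}$ into countably many Borel pieces, of such small diameter that no piece contains two distinct contexts up to scale $U_l$.
\end{itemize}
All the pieces together form a disjoint sequence. Almost surely, for all large $l$, it satisfies $2^{-u}N_u\ge\nu_u(A_{j_l})$ for every $u\le U_l$. Hence $\Av2^{-u}N_u\ge\eps$ a.s.\ on $E$, which contradicts (i).

(ii)$\Rightarrow$(iii). Let $\pi$ be measurable and $\mu=\sum_t2^{-t}\Prob[X_t\in\cdot\,]$. By (\ref{eq:dense}), there are indices $i_j$ with $\mu\{\pi\ne\pi_{i_j}\}\le2^{-j}$. The sets $\bigcup_{j'\ge j}\{\pi\ne\pi_{i_{j'}}\}$ decrease to a $\mu$-null set, which a.s.\ is never visited. Removing it from them gives sets $A_j\downarrow\emptyset$. By (ii), $\Av\nu_u\{\pi\ne\pi_{i_j}\}\to0$ a.s., and Theorem~\ref{th:fixed}(ii) applies.

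(iii)$\Rightarrow$(iv) is trivial.

(iv)$\Rightarrow$(i). Let disjoint sets $A_j$ violate (i). Draw independent uniform labels $\xi_j\in\{1,2\}$. On $A_j$, let action $\xi_j$ pay 1, and let all other rewards be 0. The policy $\pi$ that plays $\xi_j$ on $A_j$ is optimal in every round. At the first visit to any $A_j$, the learner misses $\xi_j$ with conditional probability at least $\frac12$. By Azuma's inequality and the Borel--Cantelli lemma, $e_u(\pi)\ge\frac122^{-u}N_u-o(1)$ a.s. So $\Av e_u(\pi)>0$ with positive probability. By Fubini's theorem, this remains true for some fixed choice of the labels, which contradicts (iv).

Condition (i) is immediate for $\XX\in\cC_2$. If $\XX\in\cC_1$, the sets $A_j$ from the second step show that the upper frequency of rounds with $\pi(X_t)\ne\pi_{i_j}(X_t)$ tends to zero a.s.\ as $j\to\infty$. Theorem~\ref{th:fixed}(i) then gives $e_u(\pi)\to0$ a.s. \qed
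\end{proof}

\section{Memoryless versus oblivious rewards}\label{sec:sep}

We return to the criterion in which all horizons count. By Lemma~\ref{lem:growth}, \FoI\ is caught with a low budget only at rare scales. We will build a process whose dangerous scales occur at random times, while the other scales show a small sample of the same population. An oblivious adversary can wait for a dangerous scale. A memoryless adversary must treat the samples in the same way as the full population, and thereby fills the learner's budget.

\medskip\noindent\textbf{The process.}
Let $\lambda$ be a non-atomic probability measure on $\cX$, and fix a point $x_0$, called the \emph{blank}. For $n\ge14$, \emph{window} $n$ consists of the scales $4^n\le u<2\cdot4^n$. Give it a \emph{level} $k_n\ge2$ with $\tau_{k_n}\le4^n$, in such a way that every level $k\ge2$ occurs infinitely often. Since $\lambda$ is non-atomic, there are Borel sets $B_n$ that are independent under $\lambda$ and have $\lambda(B_n)=1/k_n$. Put $\lambda_n=\lambda(\,\cdot\mid B_n)$. Bessel's inequality for the centered and normalized indicators of the $B_n$ gives
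\begin{equation}\label{eq:bessel}
\sum_n\frac{(\lambda_n(A)-\lambda(A))^2}{k_n}\le1\qquad\text{for every Borel set }A .
\end{equation}

Outside the windows, all contexts are blank. In window $n$, of level $k$, choose a \emph{burst} scale $U_n$ uniformly at random. The other scales of the window are \emph{ordinary}. Each scale $u$ of the window consists of $h=\tau_k/2$ identical \emph{cycles} through a list of $N=2^u/h$ \emph{slots}. A slot is \emph{filled} with probability $2^{-k}$ in an ordinary scale, and with probability 1 in the burst. A filled slot holds a point drawn from $\lambda_n$, and any other slot holds $x_0$. All these draws are independent. This defines $\XX$. We define $\XX^-$ and $\XX^+$ in the same way, but with filling probability 0 and 1, respectively, in ordinary scales.

Almost surely, the drawn points differ from each other and from $x_0$. Note also that $h\le u$. Finally, if $T$ lies in window $n$, then all earlier windows end before time $2^{4^n/2}\le\sqrt T$.

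\begin{theorem}\label{th:memoryless}
On $\XX$, the algorithm \FoI\ is consistent for all memoryless rewards.
\end{theorem}

\begin{proof}
Fix the rewards, a measurable policy $\pi$, and $\eps\in(0,1)$. Apply (\ref{eq:dense}) to $\lambda$ plus a unit mass at $x_0$. This gives an index $i$ such that $D=\{\pi\ne\pi_i\}$ satisfies $\lambda(D)\le\eps$ and $x_0\notin D$. Call window $n$ \emph{hard} if $\lambda_n(D)>2\eps$. By (\ref{eq:bessel}),
\begin{equation}\label{eq:hard}
\sum_{n\text{ hard}}1/k_n<\infty .
\end{equation}
In particular, each level has only finitely many hard windows.

\smallskip\noindent\emph{Step 1: the bursts.} We show that a.s., for all but finitely many hard $n$,
\begin{equation}\label{eq:ready}
\one\{w_{k,U}<1\}\,\alpha_{k,U}(\pi)\le2\eps,\qquad\text{where }k=k_n,\ U=U_n .
\end{equation}
Class $k$ is active throughout window $n$. The rounds of a filled slot have class $k$ exactly in the cycles $m_k,\dots,h$. Let $\bar r_t(a,x)$ be the mean reward of action $a$ at time $t$ in context $x$. For a scale $u$ of the window, a period $J$ of class $k$, and a measurable policy $\sigma$, put
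\[
\bar S_J(\sigma)=\sum_t\int\bar r_t(\sigma(x),x)\,\lambda_n(dx),\qquad
\bar\alpha_u=2^{-u}\sum_J\Big(\bar S_J(\pi)-\max_{j\le u}\bar S_J(\pi_j)\Big)^+ ,
\]
where $t$ runs over the rounds of $J$ in the cycles $m_k,\dots,h$. The numbers $\bar\alpha_u$ are deterministic.

Suppose the slots of scale $u$ are filled with probability $\eta$. Because the rewards are memoryless, $S_J(\sigma)$ is a sum of independent slot contributions in $[0,u]$ with total mean $\eta\bar S_J(\sigma)$, plus at most $u$ from blank rounds. Apply Hoeffding's inequality with tolerance $\ell/(2u)$ to all $J$ and all $\sigma\in\{\pi,\pi_1,\dots,\pi_u\}$. It shows that
\begin{equation}\label{eq:sample}
|\alpha_{k,u}(\pi)-\eta\bar\alpha_u|\le2/u\le\rho_k ,
\end{equation}
except with a probability $\delta_u'$ that is summable in $u$. Let $\Delta_n$ be the sum of $\delta_u+\delta_u'$ over the scales of window $n$.

Consider an auxiliary run in which window $n$ has no burst, and mark its quantities by $\circ$. Couple it with the true run so that the two agree before scale $U$, and so that $U$ is independent of the auxiliary run. Then $w_{k,U}=w^\circ_{k,U}$.

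With probability at least $1-\Delta_n$, all scales of window $n$ in the auxiliary run are regular and satisfy (\ref{eq:sample}) with $\eta=2^{-k}$. In that case, Lemma~\ref{lem:adv}(i) shows that $\bar\alpha_u>\eps$ implies $d^\circ_{k,u}\ge2^{-k}\eps-3\rho_k$. For $k$ large in terms of $\eps$ and $K$, this gives
\[
\ln(1+d^\circ_{k,u}/\rho_k)\ge k^2/2 .
\]
By Lemma~\ref{lem:growth} with $b=2\cdot4^n$, at most $6\cdot4^n/k^2$ scales of the window then have both $\bar\alpha_u>\eps$ and $w^\circ_{k,u}<1$. Since $U$ is uniform on $4^n$ scales,
\[
\Prob[\,w_{k,U}<1\text{ and }\bar\alpha_U>\eps\,]\le6/k^2+\Delta_n .
\]
By (\ref{eq:sample}) with $\eta=1$, for large $k$ we also have $\alpha_{k,U}(\pi)\le\bar\alpha_U+\eps$, except with probability at most $\Delta_n$. By (\ref{eq:hard}), these failure probabilities are summable over the hard windows. This proves (\ref{eq:ready}).

\smallskip\noindent\emph{Step 2: all horizons.} The following statements hold a.s.\ for all late scales. All but at most $u$ blank rounds of scale $u$ are inactive, and all other rounds are active. So by (R3), the blank rounds of any initial part of $I_u$ cause regret $o(2^u)$. By Hoeffding's inequality, at most a fraction $2^{-k}+1/u$ of the slots of an ordinary scale are filled. Likewise, in a window that is not hard, at most a fraction $3\eps$ of the slots of any scale lie in $D$. We distinguish three cases, and use that $\sum_{v\le u}2^v\le2T$ for $T\in I_u$.

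If $T$ lies in a window that is not hard, then Theorem~\ref{th:fixed}(i) gives
\[
R_T(\pi)\le R_T(\pi_i)+\#\{t\le T:X_t\in D\}\le o(T)+\sqrt T+6\eps T .
\]

Next let $T$ lie in a late hard window, so that its level $k$ is large. Any initial part of an ordinary scale $u$ causes regret at most $(2^{-k}+o(1))2^u\le3\eps2^u$. In the burst, the classes below $k$ take up a fraction at most $m_k/h\le2^{-k}$ of the rounds. By Lemma~\ref{lem:adv}(ii) and (\ref{eq:ready}), any initial part of the burst causes regret at most $(2\cdot2^{-k}+2\rho_k+2\eps)2^U\le3\eps2^U$. The rounds before the window contribute at most $\sqrt T+o(T)$. So again $R_T(\pi)\le6\eps T+o(T)$.

Finally, if $T$ lies between two windows, the blank rounds since the last window add only $o(T)$ to these bounds. Hence $\limsup_TR_T(\pi)/T\le6\eps$ a.s. Now let $\eps\to0$ along a sequence. \qed
\end{proof}

For the lower bounds we use a device from \cite{BHJ2}: a safe action is set against an uncertain one whose reward stays the same on repetitions of a context.

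\begin{theorem}\label{th:lower}
\begin{itemize}
\item[(i)] $\XX\notin\cC_{\rm oblivious}$.
\item[(ii)] $\XX^-\notin\cC_{\rm memoryless}$.
\item[(iii)] $\XX^+$ satisfies the conditions of Theorem~\ref{th:char}, but no learner is consistent on it at almost all scales for all online rewards.
\end{itemize}
\end{theorem}

\begin{proof}
For each $n$, take a finite Borel partition of $\cX$ so fine that, with probability at least $1-2^{-n}$, the points drawn in window $n$ lie in different pieces. Let $\xi_n:\cX\to\{0,1\}$ assign an independent fair bit to each piece. We will \emph{arm} a deterministic set of windows. An armed window $n$ has certain \emph{paying} scales. In the cycles $2,\dots,h$ of a paying scale, action 1 pays $\frac34$ and every other action pays $\xi_n(X_t)$. All remaining rewards are zero. The learner \emph{tries} a slot when it plays an action other than 1 there during one of these cycles. The three parts use the following variants.
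\begin{itemize}
\item[(i)] The only paying scale is the first scale of the window in which all slots are filled. It can be recognized after its first cycle, so for fixed $\xi=(\xi_n)$ the rewards are oblivious.
\item[(ii)] The only paying scale is the burst. In $\XX^-$ it can be recognized from $X_t\ne x_0$, so for fixed $\xi$ the rewards are memoryless.
\item[(iii)] All scales of the window are paying. After the first trial of a slot, the actions other than 1 pay zero in that slot. These are online rewards.
\end{itemize}
Suppose that a learner has the consistency property in question. By Fubini's theorem, it has this property against the constant policy 1 also when $\xi$ is random. Below, $o(\cdot)$ refers to convergence in probability.

Condition on contexts for which the points of an armed window $n$ lie in different pieces. The bits of its slots are then independent, and a bit affects no observation before its slot is first tried. So the bits, in the order of first trials, are independent and fair. By Hoeffding's inequality, with probability tending to one as $n\to\infty$, every paying scale $u$ of window $n$ has two properties.
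\begin{itemize}
\item[(P1)] At least a fraction $\frac12-\frac1u$ of its $N$ slots have bit 1.
\item[(P2)] Whenever $y$ of its slots have been tried, their first trials have caused regret at least $y/4-N/u$ against action 1.
\end{itemize}
Let $Z_u$ be the fraction of the slots of scale $u$ that are tried. Let $\bar Z_n$ be its average over the paying scales of window $n$.

\smallskip\noindent\emph{Step 1: the learner stops trying.} Suppose that, from some point on, exactly the windows of one level $k$ are armed. We claim that $\bar Z_n=o(1)$ along these windows. Note that $h$ is the same for all of them.

In (i) and (ii), let $y_j$ be the number of slots tried by the end of cycle $j$ of the paying scale, so that $y_1=0$. A repeated trial gains at most $\frac14$ over action 1, and cycle $j$ contains at most $y_{j-1}$ repeated trials. Cycle $j$ ends at a time $T\le2hN$. Consistency and (P2) give
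\[
o(N)\ge R_T(1)\ge\tfrac14\Big(y_j-\sum_{j'<j}y_{j'}\Big)-\frac Nu-\sqrt T .
\]
By induction on $j\le h$, we get $y_h=o(N)$.

In (iii), a repeated trial never gains over action 1. Applying (P2) to all scales of the window up to $u$ gives $e_u(1)\ge Z_u/(4h)-o(1)$, uniformly over the window. Window $n$ makes up half of the scales below $2\cdot4^n$. So $\Av e_u(1)=0$ implies $\bar Z_n=o(1)$.

\smallskip\noindent\emph{Step 2: a policy that profits.} Choose $n_1<n_2<\cdots$ as follows, starting from $n_0=0$. Keep the choices made up to window $n_{l-1}$, and arm all later windows of level $2^l$. By Step~1, one of these windows, $n_l$, has $\Expect\bar Z_{n_l}\le2^{-l}$. Disarm the windows after $n_l$ and continue. Later choices do not affect the play up to the end of window $n_l$.

Put $Q_l=\bigcup_{l'>l}B_{n_{l'}}$. The sets $B_{n_l}\setminus Q_l$ are disjoint. Let $\pi$ play action 2 at those points of $B_{n_l}\setminus Q_l$ where $\xi_{n_l}=1$, for each $l$, and action 1 everywhere else. By the independence of the $B_n$, we have $\lambda_{n_l}(Q_l)=\lambda(Q_l)\le2^{-l}$. For a paying scale $u$ of window $n_l$, let $Y_u$ be the fraction of its slots that lie in $Q_l$. The average $\bar Y_{n_l}$ over the paying scales then has expectation at most $2^{-l}$.

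Consider an untried slot outside $Q_l$. In each of the cycles $2,\dots,h$, it causes regret $\frac14$ against $\pi$ if its bit is 1, and regret 0 otherwise. Any other slot causes regret at least $-1$ per round. Since $h\to\infty$ as $l\to\infty$, (P1) shows that a paying scale $u$ of window $n_l$ causes regret at least
\[
2^u\big(\tfrac18-2Z_u-2Y_u-o(1)\big),
\]
uniformly over the window. The earlier windows contribute at least $-2^{u/2}$.

In (i) and (ii), this gives $e_u(\pi)\ge\frac18-o(1)$ at the paying scale of window $n_l$. Thus $\limsup_ue_u(\pi)\ge\frac18$ a.s. In (iii), it gives
\[
e_u(\pi)\ge\tfrac18-2\sum_{4^{n_l}\le v\le u}2^{v-u}(Z_v+Y_v)-o(1).
\]
The average of $e_u(\pi)$ over window $n_l$ is therefore at least $\frac18-4(\bar Z_{n_l}+\bar Y_{n_l})-o(1)$, and $\Av e_u(\pi)\ge\frac1{16}$ a.s. In each case, Fubini's theorem yields a fixed $\xi$ for which the learner fails. This is the required contradiction.

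\smallskip
It remains to check condition (ii) of Theorem~\ref{th:char} for $\XX^+$. Fix a Borel set $A$ and a number $k$. Outside the windows, $\nu_u(A)\le2^{-u}$. In windows of level above $k$, we have $\nu_u(A)\le1/h\le1/k$. Along the remaining windows, $\lambda_n(A)\to\lambda(A)$ by (\ref{eq:bessel}), and a.s.\ $\nu_u(A)\le\lambda_n(A)+1/u$ for all large $u$. Letting $k\to\infty$ gives $\limsup_u\nu_u(A)\le\lambda(A)$ a.s., which implies the condition. \qed
\end{proof}

\begin{corollary}\label{cor:sep}
If $\cX$ carries a non-atomic probability measure and $2\le K<\infty$, then
\[
\cC_{\rm oblivious}\subsetneq\cC_{\rm memoryless}.
\]
Moreover, $\cC_{\rm memoryless}$ is not closed under replacing some of the contexts by a fixed point.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{th:memoryless} with parts (i) and (ii) of Theorem~\ref{th:lower}. The process $\XX^-$ arises from $\XX$ by replacing the contexts of all ordinary scales by $x_0$. \qed
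\end{proof}

The assumption on $\cX$ is necessary, since without it all the models have the learnable class $\cC_2$ \cite{BHJ2}.

\section{Discussion}\label{sec:disc}

\noindent\textbf{The exceptional horizons.}
Logarithmic density cannot be replaced by natural density in Theorem~\ref{th:char}. The regret changes by at most one per round. So if $R_T(\pi)^+/T\to0$ outside a set of natural density zero, then it tends to zero along all horizons, and \cite{BHJ2} excludes this on $\cC_2$. Theorem~\ref{th:lower}(iii) shows that oblivious rewards cannot be replaced by online rewards either.

\medskip\noindent\textbf{The class of memoryless rewards.}
Conditions such as $\cC_1$ and $\cC_2$ bound from above how much a process visits small sets. They survive the replacement of contexts by a fixed point. By Corollary~\ref{cor:sep}, no condition with this property describes $\cC_{\rm memoryless}$. An exact description must reflect that additional visits can help, because they let the learner earn the budget it will need later. Finding such a description remains open.

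\medskip\noindent\textbf{Speed.}
Our guarantees are asymptotic, and the constants were chosen to keep the proofs short. Class $p$ enters only at time $2^{\tau_p}$, and the averages in Theorem~\ref{th:char} run over just $\log_2T$ scales. Thus \FoI\ establishes what is learnable in principle, and we do not propose it as a practical method.

\end{document}
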